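# Distribution-Free Critical Values for Empirical Processes of Independence under Two-Sided Density Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a multivariate index class, the limit law of the supremum of an empirical process of independence generally depends on the unknown distribution of the response. We show that enlarging the class can remove this dependence from the critical values. Fix $R>1$ and $0<\varepsilon<1/4$. Let $\mathcal F_0$ be a bounded nontrivial class with bracketing entropy of exponent less than 2 and a polynomial rate of approximation by step functions, for example the half-spaces in a cube. We construct one non-random class $\mathcal F\supset\mathcal F_0$ with finite bracketing integral whose asymptotic critical values at every level in $[\varepsilon,1-\varepsilon]$ are exactly the same for all densities between $1/R$ and $R$. In the null limit, the resulting test disagrees with probability at most $\varepsilon$ with the $\mathcal F_0$-test calibrated by the true distribution.

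**Keywords:** empirical processes of independence, metric entropy, Gaussian fields, distribution-free tests, Koziol–Green model.

## 1. Introduction and preliminaries

Empirical processes of independence of a random element and an event, indexed by a class of functions, go back to Abdushukurov and Kakadjanova [2]. Abdushukurov and Abdikalikov [1] carried them over to fixed design regression. For half-lines their limit is a Brownian bridge, so one table of critical values serves at every covariate value. They end by proposing other classes $\mathcal F$ as a source of more flexible statistics. The limit then involves the conditional law of the response, which is unknown and changes with the covariate. We ask whether this loss is unavoidable. *Can a fixed class that satisfies the entropy condition of [1], and contains, say, all half-spaces, have critical values that do not depend on that law?*

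The distribution-free classes known to us come from an ordering of the sample space: half-lines, intervals and unions of a bounded number of intervals [5,6]. Simpson [4] observed that the property fails for quadrants. The multivariate remedies change the form of the test. Rosenblatt [7], Khmaladze [8] and Polonik [9] use the hypothetical law to transform the process or to choose the sets. Bickel [10] calibrates by permutations and Beran [11] by the bootstrap. Deb and Sen [12] replace the data by optimal transport ranks. None of these tests compares the supremum over a fixed class with a fixed number.

We answer the question positively for densities between two given bounds and for levels in a given compact subinterval of $(0,1)$. Three earlier ideas enter the proof. The first is prepivoting, that is, passing a statistic through its estimated distribution function [11]. The second is that quadratic variation recovers the intensity of a Gaussian noise [13]. Adding a large multiple of the quadratic variation makes the prepivoted acceptance region convex, and hence the unit ball of a supremum norm. This gives the correct level only approximately. The third idea, in the spirit of Nash [14], is to correct the error repeatedly on finer and finer scales at a summable cost.

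The result is an existence theorem with very large constants. We make no claim for unrestricted densities or for the whole limit law.

We use the model of [1]. Independent pairs $(Z_i,\delta_i)\in\mathfrak X\times\{0,1\}$ are observed at design points $0=x_0\le x_1\le\dots\le x_n\le1$. Put
$$Q_{jx}(A)=P(Z\in A,\ \delta=j\mid X=x),\qquad G_x=Q_{0x}+Q_{1x},\qquad p_x=Q_{1x}(\mathfrak X).$$
The hypothesis $\mathcal H$ of independence at $x$ says that $\Lambda_x=Q_{1x}-p_xG_x$ vanishes. The Gasser–Müller weights $\omega_i$ are proportional to $\int_{x_{i-1}}^{x_i}k((x-t)/h)\,dt$ and sum to one. With $\hat p=\sum\omega_i\delta_i$, the normalized process is
$$\Delta_nf=\Big(\frac{nh}{\hat p(1-\hat p)}\Big)^{1/2}\|k\|_2^{-1}\sum_{i=1}^n\omega_i(\delta_i-\hat p)f(Z_i).\tag{1}$$
We set it equal to zero if $\hat p\in\{0,1\}$. The test statistic is $\|\Delta_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|\Delta_nf|$. Outer probabilities are used where necessary, as in [3].

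## 2. Asymptotic results

Let $\mu$ be a probability measure on $(\mathfrak X,\mathfrak B)$. For functions on $\mathfrak X$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms in $L_1(\mu)$ and $L_2(\mu)$. Fix $R>1$ and $0<\varepsilon<1/4$, and let $\mathcal G_R$ be the set of probability measures $G$ with
$$R^{-1}\le dG/d\mu\le R.$$
Suppose that nested partitions of $\mathfrak X$ into $D=1,2,4,\dots$ cells of equal $\mu$-measure are given, and let $E_D$ denote averaging over the cells. We identify a step function of level $D$ with its vector of values. The Euclidean unit ball of such vectors is $\mathcal E_D$.

Let $H(\eta,\mathcal F)$ be the logarithm of the least number of brackets $[f_-,f_+]$ with $\|f_+-f_-\|_2\le\eta$ that cover $\mathcal F$. The initial class satisfies the following conditions.

**(A1)** $|f|\le1$ for $f\in\mathcal F_0$, some $f\in\mathcal F_0$ is not a.e. constant, and $H(\eta,\mathcal F_0)\le C\eta^{-r}$ for some $0<r<2$.

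**(A2)** $\sup_{f\in\mathcal F_0}\|f-E_Df\|_2\le CD^{-\gamma}$ for some $\gamma>0$.

On $[0,1]^d$, with Lebesgue measure and successive bisections of the coordinates, these conditions hold for the indicators of half-spaces, orthants and balls. They also hold for planar convex sets and for Hölder balls of smoothness greater than $d/2$; see [3, Section 2.7].

For a function $g$ bounded away from zero and infinity, put $\bar g=\int g\,d\mu$. Let $B_g$ be the centered Gaussian field with covariance
$$\int ff'g\,d\mu-\bar g^{-1}\int fg\,d\mu\int f'g\,d\mu,$$
and let $P_g$ be its law. Then $B_{tg}$ has the law of $\sqrt t\,B_g$. If $g=dG/d\mu$, we write $B_G$. We always take versions that are uniformly continuous in $L_2(\mu)$.

We use the following standard facts [3,15]. Let $g\le4R$, and let a class $\mathcal A$ have $L_2(\mu)$-radius at most $\eta$ and metric entropy at most $Ct^{-r}$ at each scale $t$. The inequalities of Dudley and Borell give
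$$E\|B_g\|_{\mathcal A}\le C\eta^{1-r/2},\qquad P\big(\|B_g\|_{\mathcal A}>E\|B_g\|_{\mathcal A}+t\big)\le e^{-t^2/(8R\eta^2)}.\tag{2}$$
The distribution function of the norm of a tight centered Gaussian element is positive and log-concave on $(0,\infty)$. By Anderson's inequality, it decreases when the covariance increases.

The vector $y$ of values of $B_g$ on the $D$ cells lies in the hyperplane $\sum y_j=0$. There it has the density
$$\phi_g(y)=C_D\Big(\frac{\bar g}{\prod_jg_j}\Big)^{1/2}\exp\Big(-\frac D2\sum_j\frac{y_j^2}{g_j}\Big),\tag{3}$$
where $g_j$ are the values of $E_Dg$. We write $|y|_D$ for its Euclidean norm, so that $E|y|_D^2\le\bar g$. A function of $y$ at one level is also regarded as a function at every finer level.

By a *domain* we mean a set
$$\Omega=\{g:\ \bar g\in I,\ \bar g/R'\le g\le R'\bar g\},$$
where $I\subset[1/2,2]$ is a closed interval and $1<R'\le2R$. A domain is convex, $E_D\Omega\subset\Omega$, and $(4R)^{-1}\le g\le4R$ on $\Omega$. For a smooth function $\varphi$ of $E_Dg$, let $\|\varphi\|_\Omega$ be the least $\eta$ such that, for all $g\in\Omega$ and all directions $v$,
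$$|\varphi(g)|\le\eta,\qquad|\varphi'(g)[v]|\le\eta\|v\|_1,\qquad|\varphi''(g)[v,v]|\le\eta\|v\|_2^2.$$
On a domain, each partial derivative of (3) in $g$ of order $i\le3$ is bounded by $CD^i(1+|y|_D)^{2i}\phi_g(y)$. Hence, for every Borel set $A$ of level $D$, the partial derivatives of $g\mapsto P_g(A)$ up to order three are $O(D^3)$. The Cauchy–Schwarz inequality also gives
$$\|P_g(A)\|_\Omega\le CD^4\sup_{g\in\Omega}P_g(A)^{1/2}.\tag{4}$$

**Lemma 2.1** (Finite-dimensional approximation). *Assume (A1) and (A2), and put $N_0(y)=\|y\|_{E_D\mathcal F_0}+|y|_D/D$. The probability that exactly one of $\|B_G\|_{\mathcal F_0}$ and $N_0(B_G)$ exceeds its own $u$-quantile tends to zero as $D\to\infty$, uniformly in $G\in\mathcal G_R$ and $u\in[\varepsilon,1-\varepsilon]$.*

**Proof.** Call the two variables $Y$ and $Y'$, and let $t_u$ be the $u$-quantile of $Y$. By (2), $E|Y-Y'|\to0$ uniformly.

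The covariance of $B_G$ lies between $R^{-1}$ and $R$ times that of $B_\mu$. So there are $t_0,c>0$, independent of $G$ and $u$, with $t_u\ge3t_0$ and $P(Y\le t_0)\ge c$. By log-concavity, the distribution function of $Y$ has Lipschitz constant at most $t_0^{-1}\log(1/c)$ on $[2t_0,\infty)$. Thus $P(\{Y\le t_u\}\triangle\{Y'\le t_u\})\to0$ uniformly. Replacing $t_u$ in the second event by the quantile of $Y'$ changes that event by a set of probability $|P(Y'\le t_u)-u|$, which also tends to zero. $\square$

**Lemma 2.2** (Convex extension). *Let $V(s,g)=c\bar g+e(s,g)$, $c>0$, be twice continuously differentiable for $s$ in a compact subinterval of $[0,\infty)$ and $g\in E_D\Omega$. Suppose that $\partial_se\ge0$, that $|\partial_ge[v]|\le\eta\|v\|_1$, and that the second derivative of $e$ in every direction $(\dot s,v)$ is at least $-\eta\|v\|_2^2$, where $\eta\le c/(9R)$. Regard $V$ as a function of $s$ and $a=\sqrt g$, and let $\widetilde V$ be the supremum of its tangent planes*
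$$\ell(s,a)=\ell_0+\lambda s+\int ba\,d\mu .$$
*Then $\widetilde V(s,\sqrt g)=V(s,g)$ on the original set. The plane that is tangent at $(s,\sqrt g)$ has*
$$\lambda=\partial_se\ge0,\qquad0<b\le4c\sqrt g,\qquad\ell_0=V-s\,\partial_sV-2\,\partial_gV[g].\tag{5}$$

**Proof.** The chain rule gives (5). For two points $g=a^2$ and $g'=a'^2$ we have
$$g'-g=2a(a'-a)+(a'-a)^2,\qquad\|g'-g\|_2^2\le16R\|a'-a\|_2^2.$$
Taylor's formula on the segment from $(s,g)$ to $(s',g')$ therefore gives
$$V(s',g')-\ell(s',a')\ge(c-\eta-8R\eta)\|a'-a\|_2^2\ge0.\qquad\square$$

Now split each cell of level $D$ into the $m$ cells of level $mD$, and define the quadratic variation estimate
$$\hat g_j=D\sum_{i\text{ inside cell }j}y_i^2,\qquad j=1,\dots,D.$$
Suppose that $N=\|\cdot\|_{\mathcal A}$ for a symmetric class $\mathcal A$ of level $D$, and that every $\ell_0\le0$. Then
$$\{y:\widetilde V(N(y),\sqrt{\hat g})\le1\}=\{y:\|y\|_{\mathcal A'}\le1\},\qquad\mathcal A'=\Big\{\frac{\lambda f+f'}{1-\ell_0}\Big\}.\tag{6}$$
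Here $\ell$ runs over the tangent planes and $f$ over $\mathcal A$. The function $f'$ runs over the step functions of level $mD$ whose values inside cell $j$ have Euclidean norm at most $b_j/\sqrt D$. In particular, $f'\in\|b\|_2\,\mathcal E_{mD}$.

**Lemma 2.3** (Substitution of the quadratic variation). *Let $M\ge D\ge2$, and let $N$ be a norm of level $D$ with $|y|_D\le MN(y)$. Let $\tau:[0,\infty)^D\to[-\infty,M]$ be a Borel function. Suppose that, within uniform distance $1/M$ of $E_D\Omega$, it satisfies $\tau\ge1/M$ and has continuous partial derivatives up to order three bounded by $M$. Then*
$$\big\|P_g(N\le\tau(\hat g))-P_g(N\le\tau(E_Dg))\big\|_\Omega\le M^{C_0}m^{-1/2},\tag{7}$$
*where $C_0$ depends only on $R$. For fixed $D$, moreover, $\hat g\to E_Dg$ in probability as $m\to\infty$, uniformly on $\Omega$.*

**Proof.** We write $Y\lesssim t$ if $(E|Y|^J)^{1/J}\le C_JM^Ct$ for every $J\ge1$, with $C$ depending only on $R$ and $C_J$ only on $R$ and $J$.

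Fix a coarse cell $j$. Its fine cells have masses $p_i\asymp1/(mD)$ under $g\,d\mu$, with total $p$. Realize $B_g$ from a white noise that takes the values $\sqrt{p_i}\,\xi_i$ on the fine cells, where the $\xi_i$ are independent standard normal. With sums taken inside cell $j$, put
$$W=\sum p_i^{1/2}\xi_i,\quad T=\sum p_i^{3/2}\xi_i,\quad U=\sum p_i^2,\quad Y=\sum p_i(\xi_i^2-1).$$
The residuals $y_i-p_iy_j/p=\sqrt{p_i}\,\xi_i-p_iW/p$ are independent of the coarse vector $(y_j)$. Expanding the squares gives
$$\hat g_j=g_j+S_{0j}+S_{1j}y_j+S_{2j}y_j^2,\tag{8}$$
$$S_{0j}=D\Big(Y-\frac{2WT}p+\frac{W^2U}{p^2}\Big),\quad S_{1j}=2D\Big(\frac Tp-\frac{WU}{p^2}\Big),\quad S_{2j}=\frac{DU}{p^2}.$$
The vector $S\in\mathbb R^{3D}$ is a function of the residuals, so it is independent of $(y_j)$.

Keep $\xi$ fixed and differentiate in a direction $v$ with $\|v\|_2\le1$. The derivatives of the masses satisfy $\sum|p_i'|\le1$ and $\sum p_i'^2\le1/m$. Direct computation gives
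$$Y,Y'\lesssim m^{-1/2},\quad Y''=0,\qquad W,W'\lesssim1,\quad W''\lesssim m^{1/2},$$
$$T,T'\lesssim m^{-1},\quad T''\lesssim m^{-1/2},\qquad U,U',U''\lesssim m^{-1}.$$
Therefore
$$S,\ S',\ S''\lesssim m^{-1/2}.\tag{9}$$
With (8), this proves the last assertion. For $\partial_i=\partial/\partial p_i$ we have $\partial_iW\lesssim m^{1/2}$, $\partial_iT\lesssim m^{-1/2}$ and $\partial_iU\lesssim m^{-1}$. Hence
$$\partial_iS-D(\xi_i^2-1)\mathbf e_{0j}\lesssim m^{-1/2},\tag{10}$$
where $\mathbf e_{0j}$ is the corresponding coordinate vector.

For $g\in E_D\Omega$ and $z=(z_0,z_1,z_2)\in\mathbb R^{3D}$ with $|z|\le M^{-10}$, put
$$\varphi(g,z)=P_g\big(N(y)\le\tau(g+z_0+z_1y+z_2y^2)\big),$$
with products taken coordinatewise. Only $N(y)\le M$ matters. On a ray $y=s\zeta$ with $N(\zeta)=1$ and $0\le s\le2M$, the argument of $\tau$ stays in the region of smoothness. On this ray the derivative of $s-\tau(\cdots)$ in $s$ is at least $1/2$. So there is a unique root $s=s(\zeta,g,z)\in[1/M,M]$, and its derivatives in $(g,z)$ up to order three are at most $M^C$. Polar coordinates give
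$$\varphi(g,z)=\int_{N(y)\le1}\phi_{g/s^2}(y)\,dy,\qquad s=s(y/N(y),g,z).$$
Here $|y|_D\le M$. By (3), the derivatives of the integrand up to order three are at most $M^C$ times the integrand. Hence those of $\varphi$ are at most $M^C$. No smoothness of $N$ has been used.

Take a smooth cutoff $0\le\chi\le1$ supported in $|z|<M^{-10}$, equal to one for $|z|\le M^{-10}/2$, with derivatives up to order three at most $M^C$. Put $\psi(g,z)=\chi(z)\varphi(g,z)-\varphi(g,0)$. By independence, the difference in (7) equals
$$E\psi(E_Dg,S)+E\big[(1-\chi(S))\,I(N\le\tau(\hat g))\big].\tag{11}$$

Since $\psi(g,0)=0$, both $\psi$ and its first two derivatives in $g$ are bounded by $M^C|z|$. By (9) and the chain rule, the first term of (11) and its second derivative in a unit direction of $L_2$ are at most $M^Cm^{-1/2}$. For a first derivative in a unit direction of $L_1$, it suffices to bound each $\partial_i$. By (10), the only additional contribution is
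$$D\,E\big[(\xi_i^2-1)\,\partial_{z_{0j}}\psi(E_Dg,S)\big].$$
Because $E(\xi_i^2-1)=0$, we may subtract $\partial_{z_{0j}}\psi(E_Dg,0)$ from the second factor. Then (9) gives the same bound.

In the second term of (11), regard $S$ as a quadratic polynomial in the fine vector $y$, with coefficients depending on $g$. Differentiate under the integral against (3). The norm of this term is at most
$$(Mm)^C\sup_\Omega P(|S|\ge M^{-10}/2)^{1/2}.$$
Markov's inequality and (9), with a sufficiently large fixed $J$, bound it by $M^{C'}m^{-1/2}$. $\square$

We can now prove the main result.

**Theorem 2.1.** *Let (A1) and (A2) hold, and let $R>1$ and $0<\varepsilon<1/4$. There are a uniformly bounded class $\mathcal F\supset\mathcal F_0$ and positive constants $\rho,\sigma,\kappa,L$ such that, with*
$$\theta_\alpha=\rho\Big(\sigma+\frac1{1-\kappa e^{L(1-\alpha)}}\Big)^{1/2},$$
*the following assertions hold.*

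*(a) $H(\eta,\mathcal F)\le C\eta^{-r'}$ for some $r'<2$. In particular, $\mathcal F$ has a finite bracketing integral for every measure bounded by a multiple of $\mu$.*

*(b) For every $G\in\mathcal G_R$ and every $\alpha\in[\varepsilon,1-\varepsilon]$,*
$$P\big(\|B_G\|_{\mathcal F}>\theta_\alpha\big)=\alpha.$$

*(c) For the same $G$ and $\alpha$, let $\theta^0_\alpha(G)$ be the $(1-\alpha)$-quantile of $\|B_G\|_{\mathcal F_0}$. Then*
$$P\big(\{\|B_G\|_{\mathcal F}>\theta_\alpha\}\triangle\{\|B_G\|_{\mathcal F_0}>\theta^0_\alpha(G)\}\big)\le\varepsilon.$$

**Proof.** *Step 1. A convex prepivoted region.* Fix $D_0\ge2$ so that the probability in Lemma 2.1 is at most $\varepsilon/2$. Let $\Omega_0$ be the domain with $I=[1/2,2]$ and $R'=2R$. The function
$$\Psi(s,g)=P_g(N_0\le s)=P_{g/s^2}(N_0\le1)$$
is smooth for $s>0$, and polar coordinates show that $\partial_s\Psi>0$. Choose $0<s_1<s_2$ with $\Psi(s_1,\cdot)<\varepsilon/4$ and $\Psi(s_2,\cdot)>1-\varepsilon/4$ on $\Omega_0$.

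By compactness, for large $L$ we have
$$\partial_s^2e^{L\Psi}=Le^{L\Psi}\big(L(\partial_s\Psi)^2+\partial_s^2\Psi\big)\ge1\quad\text{on }[s_1,s_2]\times E_{D_0}\Omega_0.$$
The second derivative of $e^{L\Psi}$ in a direction $(\dot s,v)$ is then at least
$$\dot s^2-C|\dot s|\|v\|_2-C\|v\|_2^2\ge-C'\|v\|_2^2.$$
So Lemma 2.2 applies to
$$V(s,g)=\bar g+\kappa e^{L\Psi(s,g)}$$
if $\kappa$ is small. We take $\kappa$ so small that also $\kappa e^L\le1/4$ and every $\ell_0=-\bar g+O(\kappa)$ is negative.

Put $q(u)=(1-\kappa e^{Lu})^{-1}$ for $0\le u\le1$. Let $\tau_0(g)$ be the largest $s\ge0$ with $\widetilde V(s,\sqrt g)\le1$, or $-\infty$ if there is none. This function is bounded above, because $\lambda>0$. If $g\in E_{D_0}\Omega_0$ and $1/\bar g=q(u)$ with $u\in[\varepsilon/4,1-\varepsilon/4]$, then
$$\tau_0(g)\text{ is the $u$-quantile of $N_0$ under }P_g.\tag{12}$$

*Step 2. The induction.* Put $\beta=\min\{1/4,\gamma(2-r)/4\}$ and, for $l\ge1$,
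$$D_{l+1}=D_l^{\,\nu},\qquad c_l=D_l^{-\beta},\qquad\sigma_l=\sum_{1\le i<l}c_i,\qquad\sigma=\lim_l\sigma_l.$$
The integer $\nu\ge2$ is chosen in Step 3 and depends only on $R$. The power of two $D_1$ is chosen last and is sufficiently large. In particular, $\sigma<1/2$ and $\sup_l2^lc_l$ is as small as we wish. In Steps 2, 3 and 5, constants may depend on everything fixed in Step 1, but not on $l$ or $D_1$.

Put $\pi_l(g)=q^{-1}(1/\bar g-\sigma_l)$. For $t\ge1$, let $\Omega_{l,t}$ be the domain given by
$$\varepsilon(1-2^{-t})\le\pi_l(g)\le1-\varepsilon(1-2^{-t}),\qquad R'=R(1+2^{-t}),$$
and write $\Omega_l=\Omega_{l,l}$.

We construct increasing bounded symmetric classes $\mathcal F_l$ of level $D_l$, $l\ge1$. With $N_l=\|\cdot\|_{\mathcal F_l}$, $K_l=\{N_l\le1\}$ and $\Phi_l(g)=P_g(K_l)$, they will satisfy
$$\|\Phi_l-\pi_l\|_{\Omega_l}\le D_l^{-1/3},\tag{13}$$
$$|y|_{D_l}\le D_l\quad\text{and}\quad\|y\|_{E_{D_l}\mathcal F_0}\le D_1^2+\sigma_l\qquad\text{for }y\in K_l.\tag{14}$$

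Define $\mathcal F_1$ by (6), with $N=N_0$, the function $V$ of Step 1 and $m=D_1/D_0$. Then $K_1=\{N_0\le\tau_0(\hat g)\}$. By (12), Lemma 2.3 applies with $M$ independent of $D_1$ and gives (13). Any one tangent plane bounds $|y|_{D_1}$ on $K_1$ by a constant, because $b>0$. Since $\|y\|_{E_{D_1}\mathcal F_0}\le\sqrt{D_1}\,|y|_{D_1}$, we obtain (14).

*Step 3. Correction of the error.* Assume (13) and (14). The function $\Gamma=q(\Phi_l)-q(\pi_l)$ satisfies $\|\Gamma\|_{\Omega_l}\le CD_l^{-1/3}$. For $g\in\Omega'=\Omega_{l+1,\,l+1/2}$ we solve
$$\Phi_l(g/t)=\pi_{l+1}(g).\tag{15}$$
After applying $q$, this equation becomes
$$t=1-c_l\bar g-\bar g\,\Gamma(g/t).\tag{16}$$
If $|t-1+c_l\bar g|\le c_l$, then $g/t\in\Omega_l$, since the margins between the domains are of order $2^{-l}$. The right side of (16) is a contraction of this interval, because $D_l^{-1/3}/c_l$ is small. Write its fixed point as
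$$t(g)=1-c_l\bar g-e(g).$$

The first derivative of $g/t(g)$ in a direction $v$ has $L_i$-norm at most $C(\|v\|_i+|t'|)$ for $i=1,2$. Its second derivative has $L_1$-norm at most $C(|t'|\|v\|_1+t'^2+|t''|)$. Differentiating (16) once and twice therefore gives $|t'|\le C\|v\|_1$ and $|t''|\le C\|v\|_2^2$, and then
$$\|e\|_{\Omega'}\le CD_l^{-1/3}\le c_l/(9R).$$
The partial derivatives of $\Phi_l$ up to order three are $O(D_l^3)$. By implicit differentiation of (16), those of $\sqrt t$ are at most $D_l^{C_1}$ for an absolute constant $C_1\ge1$.

Apply Lemma 2.2 to
$$V(s,g)=c_l\bar g+s^2+e(g),\qquad0\le s\le1,\quad g\in E_{D_l}\Omega'.$$
By (5), $\lambda=2s$, $\ell_0\le-s^2$ and $\|b\|_2\le4c_l$. Thus the class $\mathcal F_l'$ obtained from (6), with $\mathcal A=\mathcal F_l$ and $m=D_{l+1}/D_l$, satisfies
$$\mathcal F_l'\subset[0,1]\,\mathcal F_l+4c_l\,\mathcal E_{D_{l+1}}.\tag{17}$$

The unit ball $K'$ for the class $\mathcal F_l\cup\mathcal F_l'$ has the form $\{N_l\le\tau(\hat g)\}$, where $\tau\le1$ everywhere and $\tau=\sqrt t$ on $E_{D_l}\Omega'$. This last set contains the uniform $D_l^{-1}$-neighborhood of $E_{D_l}\Omega_{l+1}$. Fix $\nu>6(C_0C_1+1)$. Lemma 2.3 with $M=D_l^{C_1}$, together with (14) and (15), gives
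$$\|P_g(K')-\pi_{l+1}\|_{\Omega_{l+1}}\le D_l^{C_0C_1-(\nu-1)/2}\le\tfrac12D_{l+1}^{-1/3}.\tag{18}$$

Now put
$$\mathcal F_{l+1}=\mathcal F_l\ \cup\ \mathcal F_l'\ \cup\ c_l\mathcal E_{D_{l+1}}\ \cup\ \frac{\pm E_{D_{l+1}}\mathcal F_0}{D_1^2+\sigma_{l+1}}.$$
Then (14) holds at stage $l+1$. By (14) at stage $l$, every $y\in K'\setminus K_{l+1}$ satisfies
$$|y|_{D_{l+1}}>1/c_l\qquad\text{or}\qquad\|y\|_{(E_{D_{l+1}}-E_{D_l})\mathcal F_0}>c_l.$$
The first norm has second moment at most one. By (A2) and (2), the class in the second norm has both radius and Gaussian mean at most $Cc_l^2$. Gaussian concentration gives $P_g(K'\setminus K_{l+1})\le2\exp(-cD_l^{2\beta})$. By (4), the $\Omega_{l+1}$-norm of this probability is less than $\frac12D_{l+1}^{-1/3}$. With (18), this proves (13) at stage $l+1$.

*Step 4. Entropy.* Put
$$\rho=D_1^2+\sigma,\qquad\mathcal F=\mathcal F_0\cup\bigcup_{l\ge1}\rho\,\mathcal F_l,\qquad\mathcal F^*=\mathcal F_0\cup\bigcup_DE_D\mathcal F_0.$$
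By (17) and induction,
$$\rho^{-1}\mathcal F\subset[-1,1]\,(\mathcal F_1\cup\mathcal F^*)+\sum_{l\ge1}4c_l\,\mathcal E_{D_{l+1}}.\tag{19}$$
So $\mathcal F$ is uniformly bounded. The class $\mathcal F_1$ is bounded and finite-dimensional, and it remains to treat the other two pieces.

Take an $\eta$-bracket $[f_-,f_+]$ that meets $\mathcal F_0$. Let $D(\eta)$ be the first level at which the bound in (A2) is at most $\eta$. For the $O(\log(1/\eta))$ earlier levels, use the brackets $[E_Df_-,E_Df_+]$. Since $\|f_\pm-E_{D(\eta)}f_\pm\|_2\le2\eta$, Doob's inequality gives
$$\Big\|\sup_{D\ge D(\eta)}|E_Df_\pm-E_{D(\eta)}f_\pm|\Big\|_2\le4\eta.$$
Thus one $C\eta$-bracket covers the original bracket and its averages at all later levels. Hence $H(\eta,\mathcal F^*)\le C\eta^{-r}$.

Next, round the coordinates of a vector in $\mathcal E_D$ toward zero to multiples of $\eta\le1$. The absolute values of the resulting integers sum to at most $\eta^{-2}$. So the entropy of $\mathcal E_D$ in the uniform norm is at most
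$$\min\{\eta^{-2}\log3D,\ D\log(3/\eta)\}\le C_\vartheta D^\vartheta\eta^{\vartheta-2},\qquad0<\vartheta\le1/2.$$
To see the last inequality, separate the cases $\eta\ge D^{-3/4}$ and $\eta<D^{-3/4}$. Take $\vartheta=\beta/\nu$ and approximate the $l$-th summand in (19) within $\eta2^{-l}$. The uniform entropy of the sum is then at most
$$C\eta^{\vartheta-2}\sum_l4^lc_l^{1-\vartheta}\le C'\eta^{\vartheta-2}.$$
The scalar factor in (19) adds only a logarithmic term. This proves (a).

*Step 5. Passage to the limit.* Each $f\in\mathcal F_0$ is the $L_2$-limit of the functions $\rho E_{D_l}f/(D_1^2+\sigma_l)\in\rho\mathcal F_l$, $l\ge2$. Hence $\|B_G\|_{\mathcal F}=\rho\sup_lN_l(B_G)$ almost surely.

Let $G\in\mathcal G_R$ and $u=1-\alpha$, and put $g=(q(u)+\sigma)^{-1}dG/d\mu$. Then $\pi_l(g)=u+O(c_l)$, so $g\in\Omega_l$ for all $l$. The sets $K_l$ decrease, and (13) gives
$$P(\|B_G\|_{\mathcal F}\le\theta_\alpha)=P_g\Big(\bigcap_lK_l\Big)=\lim_l\Phi_l(g)=u.$$
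This is (b).

Further,
$$P_g\Big(K_1\setminus\bigcap_lK_l\Big)=\Phi_1(g)-u\le D_1^{-1/3}+C\sigma.$$
By (12) and the last assertion of Lemma 2.3, the difference between $\tau_0(\hat g)$ and the $u$-quantile of $N_0$ tends to zero in probability as $D_1\to\infty$, uniformly in $G$ and $u$. The density of $N_0$ is uniformly bounded near these quantiles. So, for large $D_1$, the event $\bigcap_lK_l$ differs with probability at most $\varepsilon/2$ from the event that $N_0$ is at most its $u$-quantile. The choice of $D_0$ now gives (c). $\square$

**Remark 2.1.** Assertion (c) also controls local power. Shift $B_G$ by $f\mapsto\int fv\,dG$, where $v\in L_2(G)$ and $\int v\,dG=0$. The likelihood ratio has second moment $\exp(\int v^2dG)$. By the Cauchy–Schwarz inequality, the powers of the two Gaussian tests differ by at most $\sqrt\varepsilon\exp(\frac12\int v^2dG)$.

**Remark 2.2.** Kernel statistics cannot have property (b). Let $\mathcal F$ be the unit ball of a separable reproducing kernel Hilbert space with a bounded measurable kernel $K$, and suppose that some member is not a.e. constant. Then $\|B_G\|_{\mathcal F}^2$ has Laplace transform $\prod_i(1+2\lambda_iz)^{-1/2}$ with $\sum\lambda_i<\infty$. Its modulus is at most $e^{o(|z|)}$ in the sector $|\arg z|\le3\pi/4$. Rotating the inversion contour shows that the distribution function is analytic on $(0,\infty)$. Common critical values on an interval of levels would therefore force a common mean
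$$\int K(z,z)\,dG-\Big\|\int K(z,\cdot)\,dG\Big\|^2.$$
But this expression is strictly concave along some segment of $\mathcal G_R$.

We return to the process (1). The first two conditions below are those of [1]. The third is stated in total variation, because the class is no longer that of half-lines.

**(C1)** $x_n\to1$, the largest spacing is $O(1/n)$, and it differs from the smallest by $o(1/n)$.

**(C2)** $k$ is a Lipschitz probability density with compact support and mean zero.

**(C3)** $0<x<1$ and $0<p_x<1$. For $t$ near $x$, $G_t\in\mathcal G_R$, and the maps $t\mapsto Q_{0t}$, $t\mapsto Q_{1t}$ are twice continuously differentiable in total variation.

**Theorem 2.2.** *Let $\mathcal F$ and $\theta_\alpha$ be as in Theorem 2.1, with $\alpha\in[\varepsilon,1-\varepsilon]$. Assume (C1)–(C3), $nh\to\infty$ and $nh^5\to0$.*

*(a) Under $\mathcal H$, $\Delta_n\Rightarrow B_{G_x}$ in $\ell^\infty(\mathcal F)$, and $P(\|\Delta_n\|_{\mathcal F}>\theta_\alpha)\to\alpha$.*

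*(b) Let the model vary with $n$, with a common neighborhood and common derivative bounds in (C3), and with $p_x$ bounded away from 0 and 1. If $\sqrt{nh}\,\|\Lambda_x\|_{\mathcal F_0}\to\infty$, then $P(\|\Delta_n\|_{\mathcal F}>\theta_\alpha)\to1$.*

**Proof.** Conditions (C1) and (C2) give
$$\max_i\omega_i=O(1/nh),\qquad nh\sum\omega_i^2\to\|k\|_2^2,\qquad\sum\omega_i(x_i-x)=O(1/n).$$
By Taylor's formula, $\sum\omega_iQ_{jx_i}-Q_{jx}$ has total variation $O(h^2+1/n)=o((nh)^{-1/2})$. The sum in (1) equals
$$\sum\omega_i(\delta_i-p_x)(f(Z_i)-G_xf)-(\hat p-p_x)\sum\omega_i(f(Z_i)-G_xf).\tag{20}$$
Up to $o((nh)^{-1/2})$, uniformly in $f$, the two sums in (20) have means $\Lambda_xf$ and $0$.

Multiply both sums by $\sqrt{nh}$. Their summands are uniformly $O((nh)^{-1/2})$. Since $G_{x_i}\le R\mu$, the summed second moments of the increments are at most $C\|f-f'\|_2^2$. The summed second moments of the oscillations over an $\eta$-bracket are at most $C\eta^2$. With Theorem 2.1(a), these are the Lindeberg, continuity and entropy conditions of the bracketing central limit theorem for independent processes [3, Theorem 2.11.9]. So both centered sums are asymptotically tight.

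Since $\hat p\to p_x$ in probability, the second term of (20) is negligible. Under $\mathcal H$, the covariance of the normalized first sum tends to $p_x(1-p_x)(G_xff'-G_xf\,G_xf')$. This proves the weak convergence. Assertion (a) follows from Theorem 2.1(b) and the continuity of the limiting distribution function.

For (b), choose $f_n\in\mathcal F_0\subset\mathcal F$ with $\sqrt{nh}\,|\Lambda_xf_n|\to\infty$. By Chebyshev's inequality, (20) at $f_n$ equals $\Lambda_xf_n+O_P((nh)^{-1/2})$. Hence $|\Delta_nf_n|\to\infty$ in probability. $\square$

## 3. Application to random censoring

At the design point $x_i$, let a life time $T_i$ be censored from the right by $T_i'$, and let a vector of markers $Y_i\in[0,1]^{d-1}$ be recorded as well. After a fixed increasing transformation of time to $[0,1]$, the observations are
$$Z_i=(\min\{T_i,T_i'\},\,Y_i)\in[0,1]^d,\qquad\delta_i=I(T_i\le T_i').$$
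Suppose that, given $X=x$ and $Y=y$, the two times are independent with continuous distribution functions $F_{xy}$ and $K_{xy}$. Consider the conditional Koziol–Green relation [16] with an exponent that does not depend on the markers:
$$1-K_{xy}(t)=(1-F_{xy}(t))^{\beta_x}.\tag{21}$$
The probability that $\delta=1$ given $Z$ is the ratio of the hazard of $T$ to the sum of the two hazards. Thus (21), for almost every $y$, is equivalent to $\mathcal H$, with $p_x=1/(1+\beta_x)$. Tests based on a scalar response were given in [1] and, for the partial Koziol–Green model, in [17]. With markers, the response is multivariate.

Take for $\mathcal F_0$ the indicators of half-spaces, construct $\mathcal F$ by Theorem 2.1, and reject (21) when
$$\|\Delta_n\|_{\mathcal F}>\theta_\alpha,\qquad\alpha\in[\varepsilon,1-\varepsilon].$$
The class depends only on $d$, $R$ and $\varepsilon$, and the critical value only on these and $\alpha$. Under the design and bandwidth conditions of Theorem 2.2, the test has asymptotic level exactly $\alpha$ at each covariate value where (C3) holds, whatever the law $G_x\in\mathcal G_R$ and the exponent $\beta_x$. Under the uniform conditions of Theorem 2.2(b), it detects all departures whose size on half-spaces is of larger order than $(nh)^{-1/2}$. Under (21), its limiting probability of disagreement with the half-space test that knows $G_x$ is at most $\varepsilon$.
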